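# On the Mixed-Integer Convex Programming Representability of Distributionally Favorable Optimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally Favorable Optimization (DFO) minimizes a best-case expected cost, which is usually nonconvex in the decision. Jiang and Xie classified several families of DFO problems according to whether they are mixed-integer convex programming representable (MICP-R). We give a short, self-contained proof of their whole classification. In every positive case, the objective is assembled from representable functions by sums, maxima, and minima. In every negative case, it is strictly concave along a segment, and a segment has more points than an integer lattice. The proof needs no minimax theorem, linear programming duality, linearization of products, or compactness of the feasible set. We also show that two hypotheses of the classification cannot be removed.

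**Keywords.** Distributionally Favorable Optimization; Mixed-Integer Convex Programming Representability; Piecewise Affine Functions

## 1 Introduction

A Distributionally Favorable Optimization (DFO) problem judges each decision by its best-case expected cost:

$$
v^*=\min_{x\in\mathcal X}F(x),\qquad F(x):=\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[Q(x,\tilde\xi)\big]. \tag{1}
$$

Here $\mathcal X\subseteq\mathbb R^n$, the ambiguity set $\mathcal P$ consists of distributions on a set $\mathcal U\subseteq\mathbb R^m$, and $Q$ is real-valued. When $\mathcal P$ contains all distributions on $\mathcal U$, one obtains the singular DFO (sDFO)

$$
v^*=\min_{x\in\mathcal X}\inf_{\xi\in\mathcal U}Q(x,\xi). \tag{2}
$$

Jiang and Xie [4] asked when these problems are mixed-integer convex programming representable (MICP-R). Their main result, collected in their Table 1, is a classification by the form of $Q$ and $\mathcal P$. This paper gives a simpler proof of it, under one standing assumption.

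**Assumption 1.** *Set $\mathcal X$ is MICP-R.*

Assumption 1 is part of the definition of an MICP-R problem, so every positive result requires it. It holds for all closed convex sets. Unlike [4], we do not require $\mathcal X$ to be compact or to have a nonempty relative interior.

### 1.1 Relevant Literature

The only proof of the classification known to us is the original one [4]. Its positive cases use McCormick inequalities, disjunctive programming, Sion's minimax theorem, and four applications of linear programming (LP) duality. Its negative cases apply the midpoint lemma of Lubin, Zadik, and Vielma [6, Lemma 2] to points on a level set of a norm. From [4] we keep the dual-norm formula (5), the reduction to vertices in Theorem 4(i), and the instances used for the negative results. All result numbers from [4] refer to its January 2024 arXiv version.

The general theory of MICP-R sets is due to [5–7], and the statements of our two lemmas follow from it. Closure under finite intersections and unions is in [7, Lemma 1 and Corollary 2], where unions are modeled with closed conic hulls. Our constraints (3) are a scalar version of the rotated-cone device in [6, Proposition 1], combined with the usual practice of giving each subexpression an epigraph variable (see, e.g., [1]). That an MICP-R set is a countable union of convex sets is part of [6, Theorem 1]. More recently, Xu, Wei, and Yu [9] used Khinchin's flatness theorem to show that compact MICP-R sets are finite unions of compact convex sets. We invoke none of these results, since both lemmas can be proved in a few lines from the definition.

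### 1.2 Contributions

The simplification comes from three observations.

1. In every positive case, $F$ is built from convex or given MICP-R functions by nonnegative combinations, maxima, and minima. One lemma therefore replaces all the case-by-case formulations.
2. For convex piecewise affine $Q$, each condition in [4] either gives the pieces a common minimizer or makes the problem jointly convex. The minimax exchange and the four dualizations are thus unnecessary.
3. In every negative case, $F$ is strictly concave along a straight segment. Counting then replaces both the level-set construction and the midpoint lemma.

Table 1 lists the classification. Theorems 1–4 state its rows precisely and prove them.

**Table 1.** The Classification and Where It Is Proved

| Model | MICP-R | May not be MICP-R | In [4] | Here |
|---|---|---|---|---|
| sDFO, $\ell_p$ ball, concave piecewise affine $Q$ | $p\in\{1,\infty\}$ | $p\in(1,\infty)$ | Theorems 1, 2 | Theorem 1 |
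| sDFO, $\ell_p$ ball, convex piecewise affine $Q$ | $p\in\{1,\infty\}$, with conditions | $p\in(1,\infty)$ | Theorems 3, 4; Proposition 4 | Theorem 2 |
| Type-$\infty$ Wasserstein set | As in the two rows above | $p\in(1,\infty)$ | Theorem 5; Corollaries 3, 4 | Theorem 3 |
| Finite support, MICP-R $Q$ | Polyhedral $\mathcal P$ | Euclidean ball $\mathcal P$ | Theorem 6; Proposition 6 | Theorem 4 |

The NP-hardness results of [4] and the specialized formulations in its Corollaries 5–7 lie outside the classification, and we do not revisit them.

**Organization.** Section 2 proves the two lemmas. Section 3 treats sDFO, and Section 4 completes the proof for DFO. Section 5, on which the proof does not depend, gives explicit formulations and two sharpness results. Section 6 concludes.

**Notation.** We write $[K]=\{1,\dots,K\}$, $e$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $[u,v]$ for the segment joining $u$ and $v$. For $p\in[1,\infty]$, the exponent $q$ satisfies $1/p+1/q=1$.

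## 2 The MICP-R Notion and Two Lemmas

This section recalls the definition and derives one sufficient and one necessary condition from it.

**Definition 1** ([4, 5]). A set $\mathcal S$ is *MICP-R* if there is a finite-dimensional closed convex set $\mathcal M$ such that $x\in\mathcal S$ exactly when $(x,y,z)\in\mathcal M$ for some real vector $y$ and some integer vector $z$. A function $f:\mathcal X\to\mathbb R$ is *MICP-R* if $\mathcal X$ and $\operatorname{epi}(f)=\{(x,t):x\in\mathcal X,\ f(x)\le t\}$ are. DFO (1) is *MICP-R* if $F$ is.

Imposing several formulations at once, with separate auxiliary variables, represents their intersection. In particular, a convex function $g:\mathbb R^n\to\mathbb R$ is MICP-R on $\mathcal X$: add the closed convex constraint $g(x)\le t$ to a formulation of $\mathcal X$.

**Lemma 1.** *Let $f_1,\dots,f_s:\mathcal X\to\mathbb R$. Suppose that each $f_l$ is either a given MICP-R function (an input) or one of*

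$$
\lambda f_i+\mu f_j\quad(\lambda,\mu\ge0),\qquad \max\{f_i,f_j\},\qquad \min\{f_i,f_j\},
$$

*with $i,j<l$. Then $f_s$ is MICP-R. Beyond the integer variables of the inputs, one binary variable per minimum suffices.*

*Proof.* Introduce a variable $t_l$ for each $l$. For an input, impose $(x,t_l)\in\operatorname{epi}(f_l)$. For the first two operations, impose $t_l\ge\lambda t_i+\mu t_j$ and $t_l\ge\max\{t_i,t_j\}$, respectively. For a minimum, take a new real variable $r$ and a new integer variable $z$, and impose

$$
t_l\ge t_i-\sqrt{rz},\qquad t_l\ge t_j-\sqrt{r(1-z)},\qquad r\ge0,\qquad 0\le z\le1. \tag{3}
$$

These constraints define a closed convex set, because the geometric mean is continuous and concave on $\mathbb R_+^2$. If $z=0$, the first reads $t_l\ge t_i$ and the second holds for large $r$. The case $z=1$ is symmetric. Thus (3) is solvable exactly when $t_l\ge\min\{t_i,t_j\}$.

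By induction on $l$, every feasible point has $x\in\mathcal X$ and $t_l\ge f_l(x)$. Conversely, for $x\in\mathcal X$, we may take $t_l=f_l(x)$ for $l<s$ and any $t_s\ge f_s(x)$. So the feasible pairs $(x,t_s)$ form $\operatorname{epi}(f_s)$. $\square$

**Lemma 2.** *A function $f:\mathcal X\to\mathbb R$ that is strictly concave on a segment $[u,v]\subseteq\mathcal X$, with $u\ne v$, is not MICP-R. This applies in particular to*

$$
f(x)=c(x)-\theta\|a(x)\|_q
$$

*when $a$ and $c$ are affine, $\theta>0$, $q\in(1,\infty)$, and $a(u),a(v)$ are linearly independent.*

*Proof.* Suppose that $\mathcal M$ represents $\operatorname{epi}(f)$. Each $x\in[u,v]$ lifts to a point $(x,f(x),y_x,z_x)\in\mathcal M$ with $z_x$ integral. The segment is uncountable, so $z_x=z_{x'}$ for some $x\ne x'$. The midpoint of these two lifts lies in $\mathcal M$ and has the same integer vector. Hence $f(\frac{x+x'}2)\le\frac{f(x)+f(x')}2$, which contradicts strict concavity.

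For the second claim, the vectors $(1-s)a(u)+s\,a(v)$ at two different values of $s$ are linearly independent. For $q\in(1,\infty)$, Minkowski's inequality is strict for linearly independent vectors. So $\|a(\cdot)\|_q$ is strictly convex on $[u,v]$. $\square$

## 3 sDFO with Piecewise Affine Functions

For $k\in[K]$, let $h_k(x,\xi)=\xi^\top a_k(x)+b_k(x)$, where $a_k:\mathbb R^n\to\mathbb R^m$ and $b_k:\mathbb R^n\to\mathbb R$ are affine. Function $Q$ is the minimum or the maximum of these pieces. The uncertainty set is the ball $\mathcal B_\zeta=\{\xi:\|\xi-\zeta\|_p\le\theta\}$ with $\theta\ge0$, so the objective of sDFO (2) is

$$
f_\zeta(x)=\min_{\xi\in\mathcal B_\zeta}Q(x,\xi). \tag{4}
$$

Since $\|\cdot\|_q$ is the dual norm of $\|\cdot\|_p$, the best case of a single piece is

$$
g_k(x):=\min_{\xi\in\mathcal B_\zeta}h_k(x,\xi)=h_k(x,\zeta)-\theta\|a_k(x)\|_q. \tag{5}
$$

### 3.1 Concave Piecewise Affine Functions

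**Theorem 1.** *Let $Q=\min_{k\in[K]}h_k$.*

*(i) If $p\in\{1,\infty\}$, then $f_\zeta$ is MICP-R.*

*(ii) Let $p\in(1,\infty)$, $\theta>0$, and $K=1$. If $\mathcal X$ contains a segment $[u,v]$ with $a_1(u),a_1(v)$ linearly independent, then $f_\zeta$ is not MICP-R.*

*Proof.* Exchanging the two minima gives $f_\zeta=\min_k g_k$. Part (i) follows from (5), Lemma 1, and the identities

$$
-\|w\|_1=\sum_{j\in[m]}\min\{w_j,-w_j\},\qquad -\|w\|_\infty=\min_{j\in[m]}\min\{w_j,-w_j\}, \tag{6}
$$

applied with $w=a_k(x)$. Part (ii) is Lemma 2 applied to $f_\zeta=g_1$. $\square$

An instance of Part (ii) is $a_1(x)=x$ on any $\mathcal X$ with nonempty interior in dimension $n\ge2$.

For convex $\mathcal X$, the segment condition is also necessary. If it fails, then $a_1(x)=\lambda(x)w$ on $\mathcal X$ for a fixed vector $w$ and an affine function $\lambda$. The function $-\|a_1\|_q=\|w\|_q\min\{\lambda,-\lambda\}$ is then MICP-R by Lemma 1. This degenerate case should be excluded from [4, Lemma 2].

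### 3.2 Convex Piecewise Affine Functions

We call the pieces *block-separable* if $[m]$ is partitioned into sets $I_1,\dots,I_K$, possibly empty, such that $a_k(x)$ vanishes outside $I_k$ for all $x$ and $k$.

**Theorem 2.** *Let $Q=\max_{k\in[K]}h_k$. Then $f_\zeta$ is MICP-R under each of the following conditions:*

*(a) $p\in\{1,\infty\}$ and $a_1=\dots=a_K$;*

*(b) $p=\infty$ and the pieces are block-separable;*

*(c) each $a_k$ equals a constant vector $\bar a_k$ on $\mathcal X$;*

*(d) the pieces are block-separable and each $\|a_k(\cdot)\|_q$ equals a constant $C_k$ on $\mathcal X$.*

*Under the hypotheses of Theorem 1(ii), $f_\zeta$ is not MICP-R.*

*Proof.* For $K=1$, the last claim is Theorem 1(ii) itself. The four conditions fall into two cases.

**Case 1: A common minimizer.** Fix $x$. Under (a), the pieces differ by terms free of $\xi$. Under (b), the ball is a box and each piece depends only on its own coordinates. Either way, one point of $\mathcal B_\zeta$ minimizes all the pieces at once, so

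$$
f_\zeta=\max_{k\in[K]}g_k. \tag{7}
$$

Now (5), (6), and Lemma 1 apply.

**Case 2: Joint convexity.** Under (c), for $x\in\mathcal X$,

$$
f_\zeta(x)=\min_{\xi\in\mathcal B_\zeta}\ \max_{k\in[K]}\big\{\xi^\top\bar a_k+b_k(x)\big\}. \tag{8}
$$

Under (d), let $\Gamma=\{\gamma\in\mathbb R_+^K:\|\gamma\|_p\le\theta\}$. The ball is the union, over $\gamma\in\Gamma$, of the product sets $\{\xi:\|(\xi-\zeta)_{I_k}\|_p\le\gamma_k,\ \forall k\}$. On each product set the pieces have a common minimizer, so for $x\in\mathcal X$,

$$
f_\zeta(x)=\min_{\gamma\in\Gamma}\ \max_{k\in[K]}\big\{h_k(x,\zeta)-C_k\gamma_k\big\}. \tag{9}
$$

In (8) and (9), the expression in braces is jointly affine in $x$ and the inner variable, which ranges over a nonempty compact convex set. Partial minimization preserves convexity. Each right-hand side is therefore a finite convex function on $\mathbb R^n$, and hence MICP-R on $\mathcal X$. $\square$

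Conditions (a)–(d) include all five conditions of [4, Theorems 3 and 4]. There, (d) is stated only for $p=1$.

## 4 DFO with an Ambiguity Set

The remaining two rows of Table 1 follow from the same lemmas.

### 4.1 Type-$\infty$ Wasserstein Ambiguity Set

Let $\tilde\zeta$ follow the empirical distribution of $\zeta^1,\dots,\zeta^N\in\mathbb R^m$. The type-$\infty$ Wasserstein distance from $\mathbb P$ to this distribution is the infimum of $\operatorname{ess\,sup}\|\tilde\xi-\tilde\zeta\|_p$ over all couplings with $\tilde\xi\sim\mathbb P$. Let $\mathcal P$ consist of the distributions at distance at most $\theta$. As in the reformulation used in [4], the support is $\mathcal U=\mathbb R^m$.

**Theorem 3.** *For this ambiguity set, Theorems 1 and 2 hold with $F$ in place of $f_\zeta$.*

*Proof.* We first verify the known identity (see [2, 8])

$$
F(x)=\frac1N\sum_{i\in[N]}f_{\zeta^i}(x). \tag{10}
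$$

Moving each atom $\zeta^i$ to a minimizer of $Q(x,\cdot)$ in $\mathcal B_{\zeta^i}$ gives "$\le$". Conversely, take $\mathbb P\in\mathcal P$ and $\varepsilon>0$. Under some coupling, $\tilde\xi$ lies almost surely within distance $\varepsilon$ of $\mathcal B_{\tilde\zeta}$. Then $Q(x,\tilde\xi)\ge f_{\tilde\zeta}(x)-L\varepsilon$, where $L$ is a Lipschitz constant of $Q(x,\cdot)$. Taking expectations and letting $\varepsilon\downarrow0$ gives "$\ge$".

The positive claims follow from (10) and Lemma 1. For $K=1$, (5) and (10) give $F=f_{\bar\zeta}$, where $\bar\zeta$ is the sample mean. So the negative claims carry over as well. $\square$

### 4.2 Ambiguity Set of Finite Support

Let $\mathcal U=\{\xi^1,\dots,\xi^N\}$, and identify each distribution with its probability vector $\pi\in\mathbb R^N$.

**Theorem 4.** *(i) If $\mathcal P$ is a nonempty polytope and each $Q(\cdot,\xi^i)$ is MICP-R, then $F$ is MICP-R.*

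*(ii) Let $Q(x,\xi^i)=x_i$ for $i\in[N]$, and let*

$$
\mathcal P=\{\pi\ge0:\ e^\top\pi=1,\ \|\pi-e/N\|_2\le\theta\},\qquad 0<\theta\le\frac1{\sqrt{N(N-1)}}.
$$

*If $\mathcal X$ contains a segment $[u,v]$ with $u,v,e$ linearly independent, then $F$ is not MICP-R.*

*Proof.* (i) The value $F(x)$ is the minimum of $\sum_i\pi_iQ(x,\xi^i)$ over the finitely many vertices $\pi$ of $\mathcal P$. Apply Lemma 1.

(ii) Let $\Pi$ be the orthogonal projection onto $e^\perp$. If $w\in e^\perp$ and $\|w\|_2\le\theta$, then

$$
|w_i|=|w^\top\Pi e_i|\le\theta\sqrt{(N-1)/N}\le1/N.
$$

Taking $w=\pi-e/N$ shows that the constraint $\pi\ge0$ is redundant. Hence $F(x)=e^\top x/N-\theta\|\Pi x\|_2$. Since $\Pi u$ and $\Pi v$ are linearly independent, Lemma 2 applies. $\square$

The segment in Part (ii) exists whenever $N\ge3$ and $\mathcal X$ has nonempty interior. For convex $\mathcal X$, the condition is again necessary, by the argument following Theorem 1. The proof of the classification is now complete.

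## 5 Formulations and Sharpness

This section shows that the shorter proof still yields small formulations, and that two hypotheses of the classification are needed.

### 5.1 Explicit Formulations

**Corollary 1.** *Let $\rho=m$ if $p=\infty$ and $\rho=2m-1$ if $p=1$, and let $N=1$ for sDFO. Beyond the integer variables describing $\mathcal X$, the following numbers of binary variables suffice in the positive cases of Theorems 1–3:*

| Concave $Q$ | Condition (a) | Condition (b) | Conditions (c), (d) |
|---|---|---|---|
| $K\rho+N(K-1)$ | $\rho$ | $m$ | $0$ |

*If $\mathcal X$ is compact, all constraints other than $x\in\mathcal X$ can be taken linear.*

*Proof.* Count the two-term minima in (6) and in $\min_k g_k$. The functions $-\|a_k\|_q$ are shared by all samples. Under (a) they coincide, and under (b) the $k$th one needs only $|I_k|$ minima.

If $\mathcal X$ is compact, all the functions involved are bounded in absolute value by some $U$. The proof of Lemma 1 then remains valid with $2Uz$ and $2U(1-z)$ in place of the square roots in (3). For $p\in\{1,\infty\}$, problems (8) and (9) are linear programs. $\square$

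Corollary 1 can replace the two programs displayed in the proof of [4, Theorem 5]. As printed, they are unbounded for $\theta>0$, because their variables $\eta_{ki}$ have negative cost and no upper bound.

For convex $\mathcal X$, the same formulas give the reductions behind the tractability results [4, Theorems 1 and 3]. With concave $Q$, sDFO splits into $K$ convex programs when the norms $\|a_k\|_q$ are constant, and into $2mK$ when $p=1$. With convex $Q$, it splits into $2m$ convex programs under (a) with $p=1$, and it is a single convex program under (c) or (d).

To avoid listing vertices in Theorem 4(i), [4, Theorem 7] uses LP optimality conditions, with complementarity encoded as in [3]. We record that formulation with the sign of the multiplier $\alpha$ corrected. This is our only use of LP duality.

**Proposition 1.** *Let $\mathcal P=\{\pi\ge0:D\pi\le d,\ e^\top\pi=1\}\ne\emptyset$ with $D\in\mathbb Z^{\ell\times N}$, and suppose that $|Q(\cdot,\xi^i)|\le U$ on $\mathcal X$ for all $i$. Let $\Delta$ be the largest absolute value of a minor of $[D^\top\ e]$, and put $M=(\ell+1)\Delta U$. For $x\in\mathcal X$, we have $F(x)\le t$ if and only if the following system has a solution $(\nu,\pi,\alpha,\beta,z,\bar z)$ with $z,\bar z$ binary, where $i\in[N]$ and $j\in[\ell]$:*

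$$
\begin{aligned}
&\nu_i\ge Q(x,\xi^i),\qquad \beta-d^\top\alpha\le t,\qquad e^\top\pi=1,\\
&0\le\alpha_j\le Mz_j,\qquad 0\le d_j-(D\pi)_j\le\big(d_j+\|D_{j\cdot}\|_1\big)(1-z_j),\\
&0\le\pi_i\le\bar z_i,\qquad 0\le\nu_i+(D^\top\alpha)_i-\beta\le\big(U+M+M\|D_{\cdot i}\|_1\big)(1-\bar z_i).
\end{aligned}
$$

*Proof.* The dual of $\min_{\pi\in\mathcal P}\nu^\top\pi$ is $\max\{\beta-d^\top\alpha:\alpha\ge0,\ \beta e-D^\top\alpha\le\nu\}$. A solution of the system gives a complementary primal–dual feasible pair, so $t\ge\beta-d^\top\alpha=\nu^\top\pi\ge F(x)$.

Conversely, suppose that $F(x)\le t$. Put $\nu_i=Q(x,\xi^i)$ and take an optimal $\pi$. The dual polyhedron contains no line, so it has an optimal vertex $(\alpha,\beta)$. There, $\beta$ and the nonzero $\alpha_j$ solve a nonsingular subsystem of $\beta e-D^\top\alpha=\nu$ of order at most $\ell+1$. Its determinant is a nonzero integer, so Cramer's rule gives $|\beta|\le M$ and $\alpha_j\le M$. Set $z_j=1$ exactly when $\alpha_j>0$, and $\bar z_i=1$ exactly when $\pi_i>0$. These bounds and complementary slackness give all the constraints. $\square$

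To see that the sign matters, take $N=2$, the single constraint $2\pi_1\le1$, and constant costs $(0,1)$, so that $v^*=1/2$. In the system printed in [4], $\pi_2>0$ forces $\beta\ge1$, and then $t\ge\alpha+\beta\ge1$.

### 5.2 Sharpness of the Hypotheses

For convex piecewise affine $Q$, the negative result of [4] covers only $p\in(1,\infty)$. Lemma 2 shows that some condition is needed for $p\in\{1,\infty\}$ as well.

**Proposition 2.** *For every $p\in[1,\infty]$, there is an sDFO with convex piecewise affine $Q$, $n=m=1$, and $K=2$ that is not MICP-R.*

*Proof.* Take $\mathcal X=[0,1]$, $\mathcal U=[-1,1]$, and $Q(x,\xi)=\max\{x\xi,\,1-\xi\}$. The first piece is nondecreasing in $\xi$, the second is decreasing, and they meet at $\xi=1/(1+x)\in\mathcal U$. The objective is therefore $x/(1+x)$, which is strictly concave. Apply Lemma 2. $\square$

Next we prove a converse of Theorem 4(i). It can also be deduced from [9, Theorem 3.3]. The direct argument below adapts the parity argument of the midpoint lemma [6] to a larger modulus.

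**Proposition 3.** *Let $\mathcal P$ be a nonempty closed convex set of probability vectors. If $F(x)=\min_{\pi\in\mathcal P}\pi^\top x$ is MICP-R on $\mathcal X=[-1,1]^N$, then $\mathcal P$ is a polytope.*

*Proof.* Lift each $(x,F(x))$ to a point of the formulation with integer vector $z_x$. Partition $\mathcal X$ into finitely many classes by the residue of $z_x$ modulo $N+2$. In a class $\mathcal C$, choose $x^1,\dots,x^{N+2}$, with repetitions allowed, such that the affine hull of the points $(x^j,F(x^j))\in\mathbb R^{N+1}$ contains the graph of $F$ over $\mathcal C$.

The average of their integer vectors is integral. Hence their average $\bar x$ satisfies $F(\bar x)\le\frac1{N+2}\sum_jF(x^j)$. Let $\pi_{\mathcal C}\in\mathcal P$ attain $F(\bar x)$. The numbers $\pi_{\mathcal C}^\top x^j-F(x^j)$ are nonnegative and have a nonpositive sum, so they all vanish. By the choice of the $x^j$, we get $F(x)=\pi_{\mathcal C}^\top x$ throughout $\mathcal C$.

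Thus $F(x)=\min_{\mathcal C}\pi_{\mathcal C}^\top x$ on $\mathcal X$, and on $\mathbb R^N$ by positive homogeneity. By the separation theorem, $\mathcal P$ is the convex hull of the finitely many points $\pi_{\mathcal C}$. $\square$

## 6 Conclusion

We derived the MICP-R classification of Jiang and Xie from two elementary facts: sums, maxima, and minima preserve representability, and strict concavity on a segment rules it out. The argument removes the compactness assumption and still gives small formulations. One question that remains is to describe exactly which convex piecewise affine instances are MICP-R when $p\in\{1,\infty\}$.
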